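# A Short Proof of the Nonconvex Separation Theorem via Assumption B

Claude

*Autonomous unpublished manuscript*

**Abstract:** [**Purposes**] Let $S$ be a subset of a real linear space with $\mathrm{vcl}S+\mathbf R_{++}q\subset\mathrm{icr}S$. Zhao, Zhu and Wang proved that the strict and nonstrict sublevel sets of the Gerstewitz function are then translates of $-\mathrm{icr}S$ and $-\mathrm{vcl}S$. A simpler proof of this theorem is sought. [**Methods**] The set $S$ is examined on one line parallel to $q$. It meets this line in the empty set, the whole line or a half-line, and only the endpoint of the half-line needs attention. [**Findings**] Both identities follow together from the definitions, without sequences or auxiliary results. Under the corresponding forms of Assumption B, the same argument gives the theorems for the relative interior and the quasi relative interior, the latter with an inclusion for the strict sublevel sets. [**Conclusions**] These known separation theorems have one common elementary proof.

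**Keywords:** nonconvex separation theorems; Gerstewitz function; Assumption B; generalized interiors; vector optimization

A vector optimization problem can be reduced to a scalar one by means of a function whose sublevel sets reproduce the ordering set. When convexity is absent, the usual choice is the Gerstewitz function, and descriptions of its sublevel sets are called nonconvex separation theorems.

Gerth and Weidner [1] established such theorems in topological linear spaces, and Göpfert et al. [2] gave a systematic account. Flores-Bazán and Hernández [3] worked with sets of nonempty interior under a condition which they named Assumption B. Zhao, Zhu and Wang [4] extended their result to the relative algebraic interior [5] and the vector closure [6]. This extension is the main theorem of [4] (Theorem 2 there). They also treated the relative interior, the quasi interior [7] and the quasi relative interior [8].

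Another approach in linear spaces uses the closure of a set in one direction. Gutiérrez et al. [9] applied this closure to the Gerstewitz function of a general set. Weidner expressed the nonstrict sublevel sets through it [10, Proposition 3 and Corollary 4], and characterized when the strict sublevel sets are given by the algebraic interior [11, Theorem 1(d)]. Apart from [4], these are the closest results known to us.

In this paper we prove the main theorem of [4] in full, by locating the single point at which a line parallel to $q$ can enter $S$. We then obtain the other separation theorems of [4] and their scalarization consequences from the same argument. These theorems are not new; the contribution is the shorter proof. It is compared with the earlier ones in Remark 1.

## 1 Preliminaries

Let $Y$ be a real linear space, $S\subset Y$, $0\ne q\in Y$ and $\mathbf R_{++}=(0,+\infty)$. Write $\mathrm{aff}S$ for the affine hull of $S$. The relative algebraic interior and the vector closure of $S$ are

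$$\mathrm{icr}S=\{z\in S\mid \forall v\in\mathrm{aff}S-z,\ \exists\delta'>0,\ \forall\delta\in[0,\delta'],\ z+\delta v\in S\},$$

$$\mathrm{vcl}S=\{z\in Y\mid \exists v\in Y,\ \forall\delta'>0,\ \exists\delta\in[0,\delta'],\ z+\delta v\in S\}.$$

Thus $\mathrm{icr}S\subset S\subset\mathrm{vcl}S$.

If $Y$ is a topological linear space, the relative interior $\mathrm{ri}S$ consists of the points $z\in S$ such that $(z+V)\cap\mathrm{cl}(\mathrm{aff}S)\subset S$ for some neighborhood $V$ of zero. If $S$ is convex, put

$$\mathrm{qi}S=\{z\in S\mid\mathrm{cl}(\mathrm{cone}(S-z))=Y\},$$

$$\mathrm{qri}S=\{z\in S\mid\mathrm{cl}(\mathrm{cone}(S-z))\text{ is a linear subspace}\},$$

where $\mathrm{cone}A=\{\alpha u\mid\alpha\ge0,\ u\in A\}$.

The Gerstewitz function is

$$\varphi_{q,S}(y)=\inf\{t\in\mathbf R\mid y\in tq-S\}\in\mathbf R\cup\{\pm\infty\},\qquad\inf\varnothing=+\infty.$$

Following [4], we consider these forms of Assumption B.

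(i) Via relative algebraic interior: $\mathrm{vcl}S+\mathbf R_{++}q\subset\mathrm{icr}S$.

(ii) Via relative interior: $Y$ is a topological linear space and $\mathrm{cl}S+\mathbf R_{++}q\subset\mathrm{ri}S$.

(iii) Via quasi relative interior: $Y$ is a separated locally convex space, $S$ is convex and $\mathrm{cl}S+\mathbf R_{++}q\subset\mathrm{qri}S$.

(iv) Via quasi interior: as in (iii), with $\mathrm{qi}S$ in place of $\mathrm{qri}S$.

In [4] it is also required that $\varnothing\neq S\ne Y$ and that the interior in question be nonempty. We shall not need these requirements.

## 2 Separation theorems via relative algebraic interior

**Theorem 1** ([4, Theorem 2]) Suppose that $\mathrm{vcl}S+\mathbf R_{++}q\subset\mathrm{icr}S$. Then for every $\lambda\in\mathbf R$,

(i) $\{y\in Y\mid\varphi_{q,S}(y)<\lambda\}=\lambda q-\mathrm{icr}S$;

(ii) $\{y\in Y\mid\varphi_{q,S}(y)\le\lambda\}=\lambda q-\mathrm{vcl}S$.

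**Proof** Fix $y\in Y$. Put $p(t)=tq-y$ and $a=\varphi_{q,S}(y)=\inf\{t\mid p(t)\in S\}$.

(a) If $\lambda>a$, then $p(t)\in S$ for some $t<\lambda$. By the hypothesis, $p(\lambda)\in\mathrm{icr}S$.

(b) If $\lambda<a$, then $p(t)\notin S$ for some $t>\lambda$. By the hypothesis, $p(\lambda)\notin\mathrm{vcl}S$.

(c) If $\lambda=a$, then for all $\delta>0$ we have $p(\lambda)+\delta q\in S$ by (a), and $p(\lambda)-\delta q\notin S$ by the definition of $a$. The first relation gives $p(\lambda)\in\mathrm{vcl}S$ and puts the whole line $p(\mathbf R)$ in $\mathrm{aff}S$. The second, with $v=-q$, then gives $p(\lambda)\notin\mathrm{icr}S$.

Since $\mathrm{icr}S\subset\mathrm{vcl}S$, it follows that $\lambda q-y\in\mathrm{icr}S$ exactly when $\lambda>a$, and $\lambda q-y\in\mathrm{vcl}S$ exactly when $\lambda\ge a$. $\square$

The values $a=\pm\infty$ are included; for them only (a) or only (b) occurs.

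**Remark 1** The proof in [4] establishes four inclusions separately. One of them is divided into cases, and its equality case is treated by a minimizing sequence and two further subcases.

To derive Theorem 1 from [10, 11], one needs the formula for the nonstrict sublevel sets in terms of the directional closure, and must identify that closure with the vector closure. One also needs the formula for the strict sublevel sets, and must transfer it to $\mathrm{aff}S$, because the algebraic interior is empty whenever $\mathrm{aff}S\ne Y$.

The proof above uses none of these intermediate results. Its three alternatives are exhaustive and have mutually exclusive conclusions, so no converse has to be proved. The definitions of $\mathrm{icr}S$ and $\mathrm{vcl}S$ are tested at only one point of the line.

The ingredients themselves are familiar. The half-line structure of $\{t\mid y\in tq-S\}$ is classical [2], step (a) occurs in [4] and [11], and the use of $-q$ as a direction of $\mathrm{aff}S$ occurs in [4]. The saving comes from their arrangement.

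**Remark 2** The hypothesis of Theorem 1 is also necessary. Suppose that (i) and (ii) hold for all $\lambda$, and let $z\in\mathrm{vcl}S$ and $t>0$. Then $\varphi_{q,S}(-z)\le0<t$ by (ii), so $z+tq\in\mathrm{icr}S$ by (i). For the algebraic interior, compare [11, Theorem 1(d)].

The same three steps give a statement which covers the other forms of Assumption B.

**Corollary 1** Let $U\subset S$, $\mathrm{vcl}S\subset F\subset Y$ and $F+\mathbf R_{++}q\subset U$. Then for every $\lambda\in\mathbf R$,

(i) $\{y\in Y\mid\varphi_{q,S}(y)<\lambda\}\subset\lambda q-U$, with equality if $U\subset\mathrm{icr}S$;

(ii) $\{y\in Y\mid\varphi_{q,S}(y)\le\lambda\}=\lambda q-F$.

**Proof** Keep the notation $p$ and $a$. Since $U\subset S\subset F$, steps (a) and (b) give $p(\lambda)\in U$ for $\lambda>a$ and $p(\lambda)\notin F$ for $\lambda<a$. Step (c) needs only that $p(t)\in S$ for $t>a$. Hence $p(\lambda)\in\mathrm{vcl}S\setminus\mathrm{icr}S\subset F\setminus\mathrm{icr}S$ for $\lambda=a$. These three facts give (i) and (ii). $\square$

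## 3 Separation theorems via relative interior

In a topological linear space the map $\delta\mapsto z+\delta v$ is continuous. Therefore $\mathrm{vcl}S\subset\mathrm{cl}S$ and $\mathrm{int}S\subset\mathrm{ri}S\subset\mathrm{icr}S$.

**Theorem 2** ([4, Theorem 3]) Under Assumption B via relative interior, for every $\lambda\in\mathbf R$,

(i) $\{y\in Y\mid\varphi_{q,S}(y)<\lambda\}=\lambda q-\mathrm{ri}S$;

(ii) $\{y\in Y\mid\varphi_{q,S}(y)\le\lambda\}=\lambda q-\mathrm{cl}S$.

**Proof** Apply Corollary 1 with $U=\mathrm{ri}S$ and $F=\mathrm{cl}S$. $\square$

**Remark 3** In [4], part (ii) is obtained by citing [3]; here no such appeal is needed. If $\mathrm{cl}S+\mathbf R_{++}q\subset\mathrm{int}S$, the choice $U=\mathrm{int}S$, $F=\mathrm{cl}S$ also recovers the theorem of Flores-Bazán and Hernández quoted as Theorem 1 in [4].

## 4 Separation theorems via quasi relative interior

**Theorem 3** ([4, Theorem 4 and Corollary 5]) Under Assumption B via quasi relative interior, for every $\lambda\in\mathbf R$,

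(i) $\{y\in Y\mid\varphi_{q,S}(y)<\lambda\}\subset\lambda q-\mathrm{qri}S$;

(ii) $\{y\in Y\mid\varphi_{q,S}(y)\le\lambda\}=\lambda q-\mathrm{cl}S$.

Under Assumption B via quasi interior, the same holds with $\mathrm{qi}S$ in place of $\mathrm{qri}S$.

**Proof** Apply Corollary 1 with $F=\mathrm{cl}S$ and with $U=\mathrm{qri}S$ or $U=\mathrm{qi}S$. $\square$

**Remark 4** The inclusion in (i) can be strict, because the endpoint in step (c) may belong to $\mathrm{qri}S$. The following variant of [4, Example 3] shows this.

**Example 1** Let $Y=l^2$, $S=l^2_+$, $q=(2^{-n})_{n\ge1}$ and $z=(4^{-n})_{n\ge1}$. If $w\in S$ has only positive coordinates, then $\mathrm{cone}(S-w)$ contains all finitely supported sequences, so $w\in\mathrm{qi}S\subset\mathrm{qri}S$. As $S$ is closed, both (iii) and (iv) of Assumption B hold, and $z\in\mathrm{qi}S$. However, $z+tq\in S$ if and only if $t\ge0$. Thus $\varphi_{q,S}(-z)=0$, although $-z\in-\mathrm{qi}S\subset-\mathrm{qri}S$.

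## 5 Applications in vector optimization

Let $D$ be a nonempty set and $f:D\to Y$. Consider the problem

$$(\mathrm{VOP})\qquad\min f(x),\quad\text{s.t. }x\in D.$$

**Definition 1** A point $\bar x\in D$ is weakly efficient for (VOP) with respect to $U\subset Y$ if $f(x)-f(\bar x)\notin-U$ for all $x\in D$. For $\varepsilon\geq 0$, it is $\varepsilon$-minimal for a function $g:D\to\mathbf R\cup\{\pm\infty\}$ if $g(x)\ge g(\bar x)-\varepsilon$ for all $x\in D$.

**Theorem 4** ([4, Theorems 5–7 and Corollary 10]) Let $U$ be one of $\mathrm{icr}S$, $\mathrm{ri}S$, $\mathrm{qri}S$, $\mathrm{qi}S$, and let the corresponding form of Assumption B hold. Let $q\in S$ and $\bar x\in D$, and put

$$\varepsilon=\inf\{t\ge0\mid tq\in S\},\qquad g(x)=\varphi_{q,S}(f(x)-f(\bar x)).$$

If $\bar x$ is weakly efficient with respect to $U$, then it is $\varepsilon$-minimal for $g$. The converse holds if $U$ is $\mathrm{icr}S$ or $\mathrm{ri}S$ and $0\notin U$.

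**Proof** In both directions $0\notin U$; in the first, take $x=\bar x$ in the definition of weak efficiency. By Theorems 1–3,

$$\{y\in Y\mid\varphi_{q,S}(y)<0\}\subset-U,\tag{1}$$

with equality if $U$ is $\mathrm{icr}S$ or $\mathrm{ri}S$. Hence $\varphi_{q,S}(0)\ge0$, that is, $tq\in S$ implies $t\ge0$. It follows that $g(\bar x)=\varphi_{q,S}(0)=\varepsilon\in[0,1]$. So $\varepsilon$-minimality means that $g\ge0$ on $D$, and both assertions follow from (1). $\square$
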